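# Simulating Noisy-Gradient Procedures from Simultaneous Perturbation Measurements

Claude

*Autonomous unpublished manuscript*

Abstract—**A finite difference gradient approximation in $p$ dimensions costs $2p$ noisy measurements of the loss. Spall showed that one simultaneous perturbation pair can often replace them, for one recursion and in the sense of asymptotic mean square error. This paper makes the replacement for arbitrary sequential procedures and for the law of the whole trajectory. Suppose that the noise is Gaussian and dominates the measured differences, that the Hessian is Lipschitz, and that an accumulated squared bias-to-noise ratio $\Gamma$ is at most 1. Then any procedure driven by finite difference gradients can be reproduced within total variation distance $O(\sqrt\Gamma)$, using an expected number of measurements per iteration bounded by an absolute constant. The reproduction is exact for quadratic losses. For large $\Gamma$, order $p$ measurements per iteration can be necessary. Smoothness and Gaussian noise can be dropped if the simulated Gaussian gradients are centered at the mean of the simultaneous perturbation estimate. For $n$ iterations and error $\delta$, the cost per iteration is then $O(\log(n/\delta))$ if the differences are bounded, and $O(\log^{3/2}(n/\delta))$ if they are sub-Gaussian, on the scale of the simulated noise. For Bernoulli perturbations, both orders are optimal when $\log(n/\delta)$ is large and at most $\sqrt p$.**

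## I. Introduction

STOCHASTIC approximation of the Kiefer–Wolfowitz type [12], [1] minimizes a loss $L:R^p\to R$ from noisy measurements, spending $2p$ of them on each approximation to the gradient $g$. Spall [19] proposed to perturb all coordinates at once and use only two. When the asymptotic biases agree, his recursion attains the asymptotic mean square error of the finite difference (FD) recursion with $1/p$ of the data.

This is often read as saying that one simultaneous perturbation (SP) pair is as informative as a full FD gradient. What is proved in [19] is narrower. It concerns the last iterate of one recursion, near a nondegenerate minimum, with $p$ fixed. Adaptive gains, second-order methods and averaging are left open there, and such variants have since been analyzed one at a time (e.g., [6], [20]). Direct substitution cannot preserve the law of a procedure. All coordinates of a Bernoulli SP estimate have the same absolute value, so for $p>1$ its law is singular to that of an FD estimate with Gaussian noise.

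We ask whether the informal statement is true in the sense of comparison of experiments [14]. Can a few SP measurements be converted into a vector that *has the law* of an FD gradient approximation? If so, no procedure can tell the difference. Its error probabilities, stopping times and confidence statements all carry over, on convex and nonconvex losses, and with no need for the number of iterations to exceed $p$.

Let $c_k$ be the difference widths and $\sigma$ the noise level. There are two main results.

1. Suppose the noise is Gaussian, the Hessian is $M$-Lipschitz in Frobenius norm, and $c_k\|g\|\le\sigma$ on a set containing the iterates. Put
$$\Gamma=pM^2\sigma^{-2}\sum_kc_k^6 .\tag{1.1}$$
If $\Gamma\le1$, a bounded expected number of pairs per iteration reproduces any FD procedure within total variation distance $O(\sqrt\Gamma)$ (Proposition 1). Once $\Gamma$ exceeds an absolute constant, no method saves more than a constant factor in the worst case (Proposition 3).

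2. That obstruction comes from having to imitate the FD bias. It disappears if the Gaussian law is centered at the mean of the SP estimate. No smoothness is then needed, and the noise may be a martingale difference sequence of unknown law. For $n$ iterations and error $\delta$, it suffices to take $O(\log(n/\delta))$ pairs per iteration if the measured differences are bounded by $\sigma$, and $O(\log^{3/2}(n/\delta))$ if they are sub-Gaussian with scale $\sigma$ (Proposition 2). For Bernoulli perturbations these orders cannot be improved when $\log(n/\delta)$ lies between an absolute constant and $\sqrt p$ (Proposition 4).

Section II formulates the problem, defines two gradient approximations and discusses earlier work. Section III derives their distributions. Section IV proves the lower bounds, and Section V closes with limitations and open questions.

## II. The Simulation Problem and Associated Gradient Approximations

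Throughout, $C$ denotes an absolute constant that may change from line to line, $H$ is the Hessian of $L$, and $d_{TV}$ is total variation distance.

A *pair* at $\theta$ with width $c$ and perturbation $\Delta$ consists of the measurements $y^{(\pm)}=L(\theta\pm c\Delta)+\epsilon^{(\pm)}$. We use only
$$U=\tfrac12(y^{(+)}-y^{(-)})=\tfrac12[L(\theta+c\Delta)-L(\theta-c\Delta)]+\xi .\tag{2.1}$$
As in [19], we assume $E(\xi\mid\mathscr F,\Delta)=0$, where $\mathscr F$ contains everything generated before $\Delta$.

The FD approximation is the vector of values $U/c$ for $\Delta=e_1,\dots,e_p$. Its mean is denoted $\tilde g_c(\theta)$. The SP approximation is $U\Delta/c$, where $\Delta$ has independent symmetric $\pm1$ coordinates or is $N(0,I)$. Its mean is denoted $\bar g_c(\theta)$. For quadratic $L$, both means equal $g(\theta)$.

Fix $\sigma>0$ and widths $c_1,c_2,\dots$. A *gradient procedure* with $n\le\infty$ iterations is any measurable, possibly randomized, rule that chooses $\theta_k$ from the past and then receives a vector $X_k$. Its *trajectory* is $(\theta_k,X_k)_{k\le n}$. Examples include Kesten's adaptive gains [11], Fabian's combinations of several widths [7], and Newton-type methods built from gradient differences. Suppose that, given the past,
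$$X_k\sim N\big(m_k(\theta_k),\ \sigma^2c_k^{-2}I\big).\tag{2.2}$$
We write $\tilde P$, $\bar P$ and $P^0$ for the law of the trajectory when $m_k$ is $\tilde g_{c_k}$, $\bar g_{c_k}$ and $g$, respectively. If the $\xi$'s are independent $N(0,\sigma^2)$, then $\tilde P$ is the law of the procedure run on FD approximations, at $p$ pairs per iteration.

A *simulator* produces the $X_k$ from measurements, knowing only the constants in the assumptions. We define two. Each works with observations $(Z,Y)$, one per pair, where $Z\sim N(0,I)$ and $Y$ is a multiple of $U$. Each returns a vector $X$, and the procedure receives $X_k=\sigma X/c_k$. The index $k$ is suppressed below.

*Approximation I* has parameters $h\ge c$ and $V>0$. Pairs are taken with width $h$ and $\Delta=Z$, and $Y=cU/(\sigma h)$. The first step generates an integer $J$.

- A *toss* uses two observations and shows heads with probability $1-\exp[-(Y_1^2+Y_2^2)/(8V)]$. If the observations are i.i.d. with $EY^2\le V$, the overall probability of heads is some $q\le1/4$.
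- A *doubled toss* shows heads with probability exactly $2q$. Huber [9] gives an algorithm that converts tosses of unknown probability $q\le(1-\varepsilon)/b$ into one toss of probability $bq$, using at most $9.5b/\varepsilon$ tosses on average. With $b=2$ and $\varepsilon=1/2$ this bound is 38.
- A *trial* makes one toss and fails on tails. On heads it draws $l\ge0$ with probability $2^{-l-1}$, makes $l$ doubled tosses, and succeeds if all show heads.

Let $J$ be the number of successes in a Poisson$(4V)$ number of trials. Take $2J+1$ new observations and return
$$X=\frac sR\sum_{i=1}^{2J+1}Y_iZ_i,\qquad R^2=\sum_{i=1}^{2J+1}Y_i^2,\tag{2.3}$$
where $s=1$ with probability $1/(1+e^{-2R})$ and $s=-1$ otherwise. Thus $X$ is a normalized sum of SP estimates.

*Approximation II* has parameters $B>0$ and an integer $d\ge1$, and uses width $c$. For Gaussian perturbations put $Z=\Delta$ and $\beta=1$. For Bernoulli perturbations put $Z_i=\Delta_i|Z_i'|$ and $\beta=\sqrt{2/\pi}$, where $Z'\sim N(0,I)$ is drawn after the measurements. In both cases $E(Z\mid\Delta)=\beta\Delta$. Let $Y=U/(\beta\sigma)$, and let $[Y]$ be $Y$ clipped to $[-B,B]$.

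Fix an odd Schwartz function $K$ such that $\int K(\phi)\sin(x\phi)\,d\phi=x$ for $|x|\le1$. It can be obtained as the inverse sine transform of a smooth, odd, compactly supported function. Put $K_0=\int|K|$ and $K_2=\int\phi^2|K|$. Start from $u=0$, $S=0$, $w=1$, and repeat the following steps.

1. Put $\omega=w-\frac12$, $a=\omega d/(B+d)$ and $\lambda=K_0Bd/a$. Advance the clock $u$ by an exponential variable of rate $\lambda$.
2. If $u>1$, stop and return $X=S+\sqrt w\,W$, with an independent $W\sim N(0,I)$.
3. Otherwise take an observation $(Z,Y)$. Draw $\phi$ with density $|K|/K_0$, and then a sign $s$ with mean $[Y]\operatorname{sgn}K(\phi)/B$. With $t=a\sin(\phi/d)$, update
$$S\leftarrow S+stZ,\qquad w\leftarrow w-t^2.\tag{2.4}$$

Since $t^2\le\omega^2\le\omega/2$, the variable $w$ stays in $(\frac12,1]$.

Previous comparisons of these measurement schemes concern particular risks or limit laws. Examples are the central limit theorems in [19] and [5], the worst-case mean square errors in [13], and the minimax optimization rates in [21] and [16]. Li and Spall [15] analyze SP estimates inside one further algorithm, Langevin Monte Carlo.

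The closest work in method is [8] and [4], where rejection sampling with noisy function values is used to sample a Gaussian density tilted by the exponential of a loss. For a linear loss this gives an approximate counterpart of Lemma 1 below. For a nonlinear loss the tilted law is not Gaussian, and Approximation II is designed to remove the nonlinear part. Exact transformations of coins go back to Keane and O'Brien [10], and total variation reductions to Gaussian models are used in [3]. The kernel $K$ adapts Pisier's device for isolating the first Hermite component [17, Ch. 2] and is related to the bias-reducing weights of [7] and [18]. The polynomial in Section IV-B is modeled on an example of Bourgain [2].

## III. Distribution of the Simulated Trajectory

### A. Gaussian Noise

*Lemma 1:* Let the observations be i.i.d. with $EY^2\le V$. Then Approximation I uses at most $1+86V$ observations on average. If, in addition, $Y-\mu^TZ$ is mean-zero normal and independent of $Z$, and $v=EY^2>0$, then $X\sim N(\mu,I)$ exactly.

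*Proof:* A trial uses at most $1+38/4$ tosses on average, since $El=1$. Generating $J$ therefore uses at most $84V$ observations on average. Also $EJ\le4Vq\le V$, and the count follows.

In the normal case $Y_1^2+Y_2^2$ is exponential with mean $2v$, so $q/(1-q)=v/(4V)$. A trial succeeds with probability
$$q\sum_{l\ge0}2^{-l-1}(2q)^l=\frac{q}{2(1-q)}=\frac v{8V}.$$
Hence $J$ is Poisson$(v/2)$, and it is independent of the observations in (2.3).

Given $J$, the variable $R^2/v$ is chi-square with $2J+1$ degrees of freedom. This Poisson mixture is the noncentral chi-square law with one degree of freedom and noncentrality $v$. So $R$ has the law of $|N(v,v)|$. The $N(v,v)$ densities at $x$ and $-x$ are in the ratio $e^{2x}$, whatever the value of $v$. The choice of $s$ therefore gives $sR\sim N(v,v)$.

Write $Z_i=\mu Y_i/v+W_i$, where the $W_i\sim N(0,I-\mu\mu^T/v)$ are independent of the $Y_i$. The squares of the coefficients $sY_i/R$ sum to 1. It follows that
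$$X=\mu\,\frac{sR}{v}+W',$$
where $W'\sim N(0,I-\mu\mu^T/v)$ is independent of $sR$. The sum is $N(\mu,I)$. Q.E.D.

The next result uses two conditions.

**A1:** Each $\xi$ is $N(0,\sigma^2)$ and independent of $(\mathscr F,\Delta)$.

**A2:** $L$ is three times continuously differentiable and $\|H(x)-H(x')\|_F\le M\|x-x'\|$ for all $x,x'$. The procedure chooses its points in a set on which $\|g\|\le G$.

*Proposition 1:* Assume A1 and A2. Let $h_k\ge c_k$, and put
$$V_k=c_k^2\Big[\frac1{h_k^2}+\frac{2G^2+3pM^2h_k^4}{\sigma^2}\Big],\qquad D=\frac{pM^2}{\sigma^2}\sum_{k\le n}(1+86V_k)h_k^6 .$$
Let $Q$ be the law of the trajectory of any gradient procedure run on Approximation I with these parameters. Then iteration $k$ uses at most $1+86V_k$ pairs on average, and
$$d_{TV}(Q,\tilde P)\le\sqrt D .\tag{3.1}$$
If $D<\infty$, the laws $Q$ and $\tilde P$ are mutually absolutely continuous.

*Proof:* Fix an iteration and define
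$$r(z)=\frac{L(\theta+hz)-L(\theta-hz)}{2h}-g(\theta)^Tz .$$
This function is odd, and $\|\nabla^2r(z)\|_F\le Mh^2\|z\|$. Since $\operatorname{tr}H$ is $M\sqrt p$-Lipschitz, the heat equation gives
$$\|E\nabla r(Z)\|=\|Eg(\theta+hZ)-g(\theta)\|=\Big\|\tfrac12\int_0^{h^2}E\,\nabla\operatorname{tr}H(\theta+\sqrt x\,Z)\,dx\Big\|\le\tfrac12Mh^2\sqrt p.\tag{3.2}$$
Two applications of the Gaussian Poincaré inequality yield
$$Er(Z)^2\le E\|\nabla r\|^2\le\|E\nabla r\|^2+E\|\nabla^2r\|_F^2\le\tfrac54pM^2h^4.\tag{3.3}$$
With $\mu=cg(\theta)/\sigma$, an observation has the form
$$Y=\mu^TZ+\frac c\sigma\,r(Z)+\frac{c}{\sigma h}\,\xi .$$
Call the same model with $r$ deleted the *linear model*. By (3.3), $EY^2\le V$ in both models, so the count in Lemma 1 holds in both. In the linear model $X\sim N(\mu,I)$, and the trajectory has law $P^0$.

The Kullback–Leibler divergence between the two models for one observation is $h^2Er^2/(2\sigma^2)$, in either direction. By Wald's identity, the chain rule and data processing, both divergences between $Q$ and $P^0$ are at most $5D/8$.

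Each coordinate of $\tilde g_c-g$ has absolute value at most $Mc^2/6$. Both divergences between $P^0$ and $\tilde P$ are therefore at most $\Gamma/72\le D/72$. These bounds extend to $n=\infty$, because divergence is the limit of its finite-horizon values.

Pinsker's inequality gives $d_{TV}(Q,\tilde P)\le(\sqrt{5/16}+1/12)\sqrt D\le\sqrt D$. Finiteness of the four divergences gives mutual absolute continuity. Q.E.D.

*Corollary:* Assume A1 and A2.

a) If $c_kG\le\sigma$ for all $k$ and $\Gamma\le1$, every gradient procedure can be simulated within distance $23\sqrt\Gamma$ of $\tilde P$, using at most 517 pairs per iteration on average. For quadratic $L$ (with $M=0$) the simulation is exact.

b) Let $n=\infty$ and $c_k=c/k^\gamma$ with $\gamma>1/6$. There is a simulator for which the ratio of the expected number of measurements to that of FD tends to $1/p$, and under which the trajectory has the same almost sure properties as under FD. For any $\delta>0$, it can also be made to satisfy $d_{TV}(Q,\tilde P)\le\delta$.

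*Proof:* For a), take $h_k=c_k$, so that $V_k\le6$. For b), take $h_k=c/k^{\gamma'}$ with $1/6<\gamma'<\gamma$. Then $V_k\to0$ and $D<\infty$. Using actual FD approximations for finitely many initial iterations removes those terms from $D$ and leaves the limiting ratio unchanged. Q.E.D.

*Note:* For gains of order $1/k$, the condition $\gamma>1/6$ is the zero-bias case of [19, Proposition 2]. The exact ratio $1/p$ in b) uses widths larger than the FD widths, whereas a) uses equal widths.

### B. General Losses and Noise

*Lemma 2:* Suppose that, given the past, each observation has $Z\sim N(0,I)$, $E(Y\mid Z)=f(Z)$ for a fixed $f$, and $E(|Y|-B)_+\le\eta$. Let $\|f\|^2=Ef(Z)^2<\infty$ and $\mu=E[Zf(Z)]$. Then the number $N$ of observations used by Approximation II satisfies $EN\le CB(B+d)$, and
$$d_{TV}\big(\operatorname{law}X,\ N(\mu,I)\big)\le C\big[2^{-d}\|f\|+\eta(B+d)\big].\tag{3.4}$$

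*Proof:* Regard $S$, $w$ and $\omega$ as piecewise constant functions of $u\in[0,1]$. They jump with intensity $\lambda=K_0B(B+d)/\omega$.

*Number of observations.* At a jump, $1/\omega$ increases by
$$\frac{t^2}{\omega(\omega-t^2)}\le\frac{2t^2}{\omega^2}\le\frac{2\phi^2}{(B+d)^2}.$$
As $E\phi^2=K_2/K_0$, its mean rate of increase is at most $2K_2/\omega$. Stop the process at the $j$th jump, up to which $1/\omega\le2^{j+1}$. Gronwall's inequality gives $E(1/\omega)\le2e^{2K_2}$ for the stopped process at all times. Integrating the intensity and letting $j\to\infty$, we obtain
$$EN=E\int_0^1\lambda\,du\le2e^{2K_2}K_0B(B+d).$$

*Moments of the kernel.* Put $\nu_j=d\int K(\phi)\sin^j(\phi/d)\,d\phi$. The functional $T\mapsto d\int K(\phi)T(\phi/d)\,d\phi$ sends $\sin lx$ to $l$ for $1\le l\le d$. It therefore equals $T'(0)$ on odd trigonometric polynomials of degree at most $d$. It vanishes on even functions. Hence
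$$\nu_1=1,\qquad\nu_j=0\quad(2\le j\le d),\qquad|\nu_j|\le K_2\quad(j\ge2),\tag{3.5}$$
where the last bound uses $|\sin x|^j\le x^2$.

*Law of $X$.* Let $\varphi$ be measurable with $|\varphi|\le1$, and put $F(x,w)=E\varphi(x+\sqrt w\,W)$. Consider the process $F(S+(1-u)\mu,w)$. At $u=0$ it equals $E\varphi(\mu+W)$, and at $u=1$ its expectation is $E\varphi(X)$. Between jumps its derivative is $-\mu^T\nabla_xF$. We show that the jumps nearly cancel this drift.

Condition on the past at a jump time, and write $x=S+(1-u)\mu$. Averaging over $s$ turns $F(x+stZ,w-t^2)$ into
$$\tfrac12\big[F(x+tZ,w-t^2)+F(x-tZ,w-t^2)\big]+\frac{[Y]\operatorname{sgn}K(\phi)}{B}\,O_t(Z),$$
where $O_t(z)=\frac12[F(x+tz,w-t^2)-F(x-tz,w-t^2)]$. The first term has expectation exactly $F(x,w)$. Thus $\lambda$ times the mean jump is
$$\frac da\int K(\phi)\,E\{[Y]O_t(Z)\}\,d\phi .\tag{3.6}$$
Since $|O_t|\le1$, replacing $[Y]$ by $Y$, and hence by $f(Z)$, changes (3.6) by at most $\lambda\eta/B$.

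Let $\psi(z)=\varphi(x+\sqrt w\,z)$. Let $f_j$ and $\psi_j$ be the components of Hermite degree $j$. Mehler's formula gives
$$E[f(Z)O_t(Z)]=\sum_{j\text{ odd}}(t/\sqrt w)^j\,E[f_j(Z)\psi_j(Z)].$$
After the replacement, (3.6) therefore equals
$$\sum_{j\text{ odd}}\frac{\nu_j}{\sqrt w}\Big(\frac a{\sqrt w}\Big)^{j-1}E[f_j\psi_j].$$
The term $j=1$ is $\mu^TE[W\psi(W)]/\sqrt w=\mu^T\nabla_xF$, which cancels the drift. We have $a/\sqrt w\le1/2$ and $\sum_j|Ef_j\psi_j|\le\|f\|$. By (3.5), the other terms total at most $\sqrt2K_22^{-d}\|f\|$ in absolute value.

The functions $F$ and $\nabla_xF$ are bounded and $EN<\infty$, so we may integrate over $u$ and take expectations:
$$|E\varphi(X)-E\varphi(\mu+W)|\le\sqrt2K_22^{-d}\|f\|+\eta\,EN/B .$$
This proves (3.4). Q.E.D.

We now replace A1 and A2 by one of the following conditions. Each is required of every pair taken at $\theta_k$ with width $c_k$, for a known $A\ge1$.

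**A3:** $|U|\le A\sigma$.

**A4:** $P(|U|>xA\sigma\mid\mathscr F)\le2e^{-x^2/2}$ for all $x>0$.

*Remarks on the conditions:* A3 holds whenever the measurements lie in an interval of length $2A\sigma$. For A4, suppose $E(e^{x\xi}\mid\mathscr F,\Delta)\le e^{x^2\sigma^2/2}$ for all $x$. If $|L|\le L_0$, Hoeffding's lemma gives A4 with $A^2=1+L_0^2/\sigma^2$. If $L$ is $G$-Lipschitz and $\Delta$ is Gaussian, Gaussian concentration gives A4 with $A^2=1+\sup_kc_k^2G^2/\sigma^2$. Neither value involves $p$.

*Proposition 2:* Let $\delta_k\in(0,1]$ and $\ell_k=\log(2A/\delta_k)$. Use either type of perturbation. Under A3 or A4, the parameters of Approximation II can be chosen so that the trajectory law $Q$ of every gradient procedure satisfies
$$d_{TV}(Q,\bar P)\le\sum_k\delta_k .$$
Iteration $k$ uses on average at most $CA^2\ell_k$ pairs under A3, and at most $CA^2\ell_k^{3/2}$ pairs under A4.

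*Proof:* Apply Lemma 2 with
$$f(Z)=\frac{L(\theta_k+c_k\Delta)-L(\theta_k-c_k\Delta)}{2\beta\sigma}.$$
Then $\mu=c_k\bar g_{c_k}(\theta_k)/\sigma$ and $\|f\|\le2A/\beta$. Take $d=\lceil C_1\ell_k\rceil$.

Under A3, take $B=A/\beta$ and $\eta=0$. Under A4, take $B=A\sqrt{C_1\ell_k}/\beta$. Integrating the tail bound then allows $\eta=3Ae^{-C_1\ell_k/2}$. In both cases, for a large absolute constant $C_1$, the right side of (3.4) is at most $\delta_k$ and $CB(B+d)$ has the stated order.

These bounds hold conditionally on the past. Coupling the two trajectories one iteration at a time completes the proof. Q.E.D.

*Note:* For Gaussian perturbations, $\bar g_c$ is the gradient of the smoothed loss $EL(\theta+cZ)$. Under A2, (3.2) bounds its bias by $Mc^2\sqrt p/2$, three times the corresponding FD bound. Proposition 2 places no condition on $\Gamma$, so it also covers the rate-optimal widths $c_k=c/k^{1/6}$.

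## IV. Limits on Relative Efficiency

In this section a simulator may measure $L$ at arbitrary, adaptively chosen points, and may delay its output until the end. Let $N$ be its number of single measurements. Let $\mathscr D$ be its complete record, including its randomization and output. We may assume $EN<\infty$.

Both main proofs use a random loss indexed by independent variables $\zeta_1,\dots,\zeta_r$, arranged so that each measurement depends on at most one of them. The likelihood then factorizes, and the indices remain independent given $\mathscr D$.

*Lemma 3:* In this setting let $\Sigma=\sum_{i\le r}\varphi_i$, where $\varphi_i\in[-1,1]$ is a function of $\zeta_i$ and the output. Suppose that the $\varphi_i$ would be independent, with means at least $\eta$, if the output had its target law. If the output is within distance $\delta\le1/4$ of that law for every loss in the family, then
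$$E|E(\Sigma\mid\mathscr D)|\ge\max\{r\eta-2r\delta,\ \ r\eta/2-2\sqrt r\}.$$

*Proof:* The first bound follows from $|\Sigma|\le r$. By Chebyshev's inequality, the event $\Sigma\ge r\eta-2\sqrt r$ has probability at least $3/4$ under the target, and hence at least $1/2$ under the simulator. Thus $E|\Sigma|\ge r\eta/2-\sqrt r$. Conditional independence gives $\operatorname{var}(\Sigma\mid\mathscr D)\le r$, and the second bound follows. Q.E.D.

Fix a smooth $\chi:R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

### A. The Threshold for Reproducing Finite Differences

*Proposition 3:* There is an absolute constant $C$ with the following property. Let $p\ge256$, $n<\infty$, $c_k\equiv c$ and $\theta_k\equiv0$. Let the measurement errors be independent $N(0,2\sigma^2)$, so that A1 holds. If $\Gamma\ge C$, then any simulator within distance $1/4$ of $\tilde P$ for all losses satisfying A2 with $g(0)=0$ has $EN\ge pn/256$ for one of them.

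*Proof:* Rescale so that $c=\sigma=1$. Put $q(x)=\sum_ix_i^4$ and $b(x)=\chi(32q(x))$. On $\{q\le1\}$ we have $\|\nabla q\|\le4$, $\|\nabla^2q\|_F\le12$, and $\|\partial_v\nabla^2q\|_F\le24$ for unit $v$. The Hessian of $b$ is therefore Lipschitz in Frobenius norm with an absolute constant.

For independent uniform signs $\zeta_l$, let
$$L(x)=\alpha\sum_{l=1}^p\zeta_l\,b(x-e_l),\qquad\alpha=32/\sqrt{pn}.$$
The terms are supported in disjoint $\ell_4$ balls of radius $1/2$. Hence $g(0)=0$, and A2 holds once $\Gamma=pnM^2$ is large enough. The FD mean at 0 is $\alpha\zeta/2$.

Put $\varphi_l=\zeta_l\operatorname{sgn}\sum_kX_{kl}$. Under the target these variables are independent, with mean
$$P\{|N(0,1)|\le16/\sqrt p\}\ge8/\sqrt p .$$
Lemma 3 with $r=p$ gives $E|E(\Sigma\mid\mathscr D)|\ge2\sqrt p$.

Let $N_l$ count the measurements in the $l$th ball. The quantity $E|E(\zeta_l\mid\mathscr D)|$ is the total variation distance between the laws of $\mathscr D$ under $\zeta_l=1$ and $\zeta_l=-1$. Each measurement in that ball contributes divergence at most $\alpha^2$. Convexity and Pinsker's inequality, averaged over the two directions, bound the distance by $\alpha\sqrt{EN_l}$. Therefore
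$$2\sqrt p\le\alpha\sum_l\sqrt{EN_l}\le\alpha\sqrt{p\,EN}=32\sqrt{EN/n}.$$
Here $EN$ is averaged over the family, so the bound holds for at least one member. Q.E.D.

*Note:* The term in $G^2$ in Proposition 1 is also needed. Take $c=\sigma=1$ and $L(\theta)=g^T\theta$, with $g$ uniform on the sphere of radius $G$ and $32\le G^2\le p$. Suppose one output $X$ is within distance $1/4$ of $N(g,I)$ and $EN=m$.

Orthonormalize the successive measurement points, followed by $X$. By rotation invariance, the coordinates of $g$ along these vectors are distributed as its first coordinates, even if the measurements are exact. Two uses of Markov's inequality give $(g^TX)^2/\|X\|^2\le8(8m+1)G^2/p$ with probability at least $3/4$.

Under the target, $g^TX\ge G^2/2$ and $\|X\|^2\le16p$ hold together with probability at least $3/4$. Under the simulator they hold with probability at least $1/2$. The events intersect, so $8m+1\ge G^2/512$.

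### B. Optimality of the Logarithmic Factors

*Proposition 4:* There is an absolute constant $C$ with the following property. Let $\sigma=c_k=1$ and $\theta_k=4ke_1$ for $k\le n$, and define $\bar P$ with Bernoulli perturbations. Let $\delta\le1/4$, and suppose that $\ell=\log(n/\delta)$ satisfies $C\le\ell\le\sqrt p$.

If a simulator is within distance $\delta$ of $\bar P$ for all losses and noises satisfying A3 with $A=1$, then $EN\ge n\ell/C$ for one of them. With A4 in place of A3, the bound is $EN\ge n\ell^{3/2}/C$. Both statements remain true if the losses are restricted to smooth functions whose derivatives up to order three have Euclidean norm at most 1.

*Proof:* Put $m=\lfloor\ell/20\rfloor$. We may assume that $m$ exceeds any given absolute constant, and in particular that $m\ge32$.

*The random loss.* Let
$$T(x)=\operatorname{Im}(1+\mathrm ix/m)^{m^2}=\sum_jb_jx^j,\qquad\Lambda=\sum_j|b_j|.$$
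Then $T'(0)=m$ and $m\le\Lambda\le e^m$. On $[-1,1]$ we have $|T|\le2$ and $|T''|\le2m^2$.

An index $\zeta$ consists of a uniform sign $s$, a degree $j$ drawn with probability $|b_j|/\Lambda$, and independent uniform coordinates $i_1,\dots,i_j$. Define
$$f(z)=s\chi(z_1)\prod_{l\le j}\sin z_{i_l},\qquad\varphi(x)=s\operatorname{sgn}(b_j)\prod_{l\le j}\sin x_{i_l}.$$
Write $E_0$ for expectation over the index, and put $\rho(x,z)=p^{-1}\sum_i\sin x_i\sin z_i$. Then
$$E_0f(z)=E_0\varphi(x)=0,\qquad E_0[\varphi(x)f(z)]=\chi(z_1)\,T(\rho(x,z))/\Lambda.\tag{4.1}$$

Under A3 put $B=q=1$. Under A4 put $B=\sqrt m$ and $q=e^{-m/2}$. Let
$$\kappa=(qe^{-m}/70)^3,\qquad\alpha=qB\kappa .$$
With independent indices $\zeta_1,\dots,\zeta_n$, define
$$L(\theta)=\alpha\sum_kf_k(\theta-\theta_k).$$
The terms live on the disjoint slabs where the first coordinate is within 2 of $4k$. By Leibniz's rule, derivatives of order at most three have norm at most $Cm^6e^{-3m}\le1$.

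A measurement at $\theta$ equals $\pm B$ with probabilities $\frac12(q\pm L(\theta)/B)$, and equals 0 otherwise. Its mean is $L(\theta)$. For any pair, $|U|\le B$ and $P(U\ne0)\le2q$, so the relevant condition holds with $A=1$. We apply Lemma 3 to $\Sigma=\sum_k\varphi_k(X_k)$.

*The target law.* At a given site, $X_k=\mu+W$ with $\mu=\alpha E[\Delta f(\Delta)]$. Bessel's inequality gives $\|\mu\|\le\alpha$. The likelihood ratio $\exp(\mu^TW-\|\mu\|^2/2)$ differs from $1+\mu^TW$ by at most $\alpha^2$ in root mean square. By (4.1),
$$E\varphi_k(X_k)\ge\frac\alpha\Lambda\,E\big[W^T\Delta\ T(\rho(W,\Delta))\big]-\alpha^2 .$$
Gaussian integration by parts, together with $E|\rho(W,\Delta)|\le p^{-1/2}$ and $m\le\sqrt p/10$, gives
$$E[W^T\Delta\ T(\rho)]=(\sin1)\,E\Big[T'(\rho)\,\frac1p\sum_i\cos W_i\Big]\ge(\sin1)\Big(\frac m{\sqrt e}-\frac{2m^2}{\sqrt p}\Big)\ge\frac m3 .$$
Since $\alpha\le m/(12\Lambda)$, the means are at least $\eta=\alpha m/(4\Lambda)$.

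Now $\eta\ge e^{-6m}/(4\cdot70^3)$, so $n/\delta\ge e^{20m}\ge256/\eta^3$. Hence either $\delta\le\eta/4$ or $n\ge64/\eta^2$. In both cases Lemma 3 gives
$$E|E(\Sigma\mid\mathscr D)|\ge\frac{n\eta}4=\frac{q\kappa}\Lambda\cdot\frac{nBm}{16}.\tag{4.2}$$

*The simulator.* Fix a site $k$, and let $N_k$ count the nonzero measurements in its slab. Let $\pi_t$ be the posterior density of $\zeta_k$, relative to its prior, after $t$ measurements. Write $\|\cdot\|_0$ for the $L^2$ norm under the prior.

Suppose measurement $t$ is taken at $\theta_k+z_t$ in the slab and has sign $e_t\in\{-1,0,1\}$. Put $\bar f_t=E_0[\pi_{t-1}f(z_t)]$. Bayes' rule gives
$$\pi_t-\pi_{t-1}=\kappa v_t\,\pi_{t-1}\,(f(z_t)-\bar f_t),\qquad v_t=\frac{e_t}{1+\kappa e_t\bar f_t}.\tag{4.3}$$
Outside the slab put $v_t=0$. The $v_t$ are martingale differences bounded by 2, and exactly $N_k$ of them are nonzero.

Let $\tau$ be the first time that $\|\pi_t-1\|_0>\kappa^{1/3}$. Up to time $\tau$, the increments (4.3) have norm at most $8\kappa$. Orthogonality of the increments and Chebyshev's inequality give
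$$P(\tau\le N)\le64\kappa^{4/3}EN_k .$$

Write the increment as $\kappa v_t(f(z_t)+r_t)$, where $r_t=(\pi_{t-1}-1)f(z_t)-\pi_{t-1}\bar f_t$. Since $E_0f(z_t)=0$, we have $|\bar f_t|\le\|\pi_{t-1}-1\|_0$. Thus $\|r_t\|_0\le3\kappa^{1/3}$ for $t\le\tau$. By orthogonality again,
$$E\Big\|\kappa\sum_{t\le\tau\wedge N}v_tr_t\Big\|_0\le6\kappa^{4/3}\sqrt{EN_k}.$$

The posterior mean of $\varphi_k(X_k)$ is $E_0[(\pi_N-1)\varphi(X_k)]$, with $X_k$ held fixed. By (4.1), each nonzero term $\kappa v_tf(z_t)$ contributes at most $4\kappa/\Lambda$ to it in absolute value, whatever $X_k$ is. On $\{\tau\le N\}$ we bound the posterior mean by 1. Altogether,
$$E|E(\varphi_k(X_k)\mid\mathscr D)|\le\frac{4\kappa}\Lambda EN_k+70\kappa^{4/3}(1+EN_k).$$
Finally, $\sum_kEN_k\le q\,EN$ and $70\kappa^{1/3}\le q/\Lambda$. Summing over the sites gives
$$E|E(\Sigma\mid\mathscr D)|\le\frac{q\kappa}\Lambda\,(5EN+n).$$
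Comparison with (4.2) yields $EN\ge nBm/160$. The choices $B=1$ and $B=\sqrt m$ give the two claims. Q.E.D.

Proposition 2 with $\delta_k=\delta/n$ matches both bounds. In the range of Proposition 4, the worst-case cost of simulating $n$ Gaussian gradient estimates is therefore of exact order $n\log(n/\delta)$ for bounded differences and $n\log^{3/2}(n/\delta)$ for sub-Gaussian differences. Finite differences use $2pn$ measurements.

## V. Concluding Remarks

The saving found in [19] does not depend on the particular recursion studied there. When Gaussian noise dominates the differences and the accumulated bias $\Gamma$ is small, a bounded expected number of SP measurements per iteration reproduces any procedure driven by FD gradients. For large $\Gamma$ the FD data cannot in general be reproduced cheaply. Gaussian gradient estimates centered at the SP mean still can, for general losses with bounded or sub-Gaussian differences, at a logarithmic cost that is optimal in the range of Proposition 4.

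The constants here are large and no numerical study has been made, so the results establish orders of magnitude and do not yet give a tuned algorithm. The simulators also need the bounds that appear in the assumptions. Open questions include the best constant in Proposition 1 for equal widths, the cost of simulation when $\log(n/\delta)>\sqrt p$, and the cost under the $2+\delta$ moment condition of [19]. Proposition 4 is proved only for the Bernoulli SP mean. We do not know whether another centering with comparable bias avoids the logarithms.
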